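\documentclass{article}
\usepackage{a4,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corol}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defin}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{On continuous nearly optimal feedback and smooth super-solutions for
nonautonomous control problems with infinite horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study nonautonomous control problems with infinite horizon, a compact
control set, data that are Lipschitz in the state, and a discount rate above
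the Lipschitz constant. Controls and feedback laws are relaxed. We prove that
continuous dynamic feedback can be nearly optimal, uniformly on compact sets
of initial conditions, if and only if every set of optimal controls is
cell-like. Continuous static feedback can be nearly optimal if and only if the
value function is a locally uniform limit of smooth super-solutions of the
Hamilton-Jacobi-Bellman (HJB) equation. If the data are $C^1$ in the state, or
the cost is strictly convex in the velocity, or the state is scalar, both
properties are equivalent to equality in the HJB equation for all Dini
super-gradients. In general the three properties differ. To a simplicial
complex we attach a stable linear system with piecewise linear cost, for which
dynamic feedback succeeds exactly when the complex is contractible. In state
dimension at least six, static feedback succeeds exactly when the Alexander
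dual is contractible as well. It follows that a controller may need memory,
and that the existence of either kind of feedback is algorithmically
undecidable.
\end{abstract}

%------------------------------------------------------------------------------
\section{Introduction} \label{sec:intro}

\subsubsection*{Formulation of the problem}

For an initial condition $y=(s,z)$ in $Y:=[0,\infty)\times\R^n$, the problem
$P_\infty(s,z)$ reads
\[
\left\{\begin{array}{l}
\mbox{Minimize }\ J(u;s,z):=\displaystyle\int_s^\infty
   e^{-\delta t}\,l(t,x(t),u(t))\,dt\\[2ex]
\mbox{subject to }\ \dot x(t)=f(t,x(t),u(t)),\quad x(s)=z,\quad
   u(t)\in\Omega\subset\R^m .
\end{array}\right.
\]
Its infimum $V(s,z)$ is the value function, and we call $J-V$ the
\emph{regret} of a control. We ask when a single continuous feedback law can
make the regret arbitrarily small for all initial conditions in a given
compact set. The law may be \emph{static}, $u=k(t,x)$, or \emph{dynamic},
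$u=k(t,x,\xi)$, where the memory $\xi$ obeys a differential equation of its
own. We allow $k$ to take values in the probability measures on $\Omega$. This
makes no difference if $\Omega$ is convex, $f$ is affine in the control and
$l$ is convex in the control.

\subsubsection*{Discussion of the main results}

Baumeister, Leit\~ao and Silva \cite{BLS} characterize $V$ as the largest Dini
sub-solution and the smallest Dini super-solution of the HJB equation. The two
halves of this minimax property behave differently under smoothing. The
sub-solution inequality is convex, so smooth sub-solutions approximate $V$;
compare \cite{Vi}. A smooth super-solution close to $V$, on the other hand,
yields a continuous nearly optimal feedback, and such a feedback need not
exist.

For this reason the general constructions of nearly optimal feedback are
discontinuous \cite{CLSu,AB}, or measure the error in an $L^p$ norm \cite{KV}.
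In stabilization, the classical obstructions to continuity are necessary
conditions of degree or homology type \cite{Br,Co}. We know of no earlier
necessary and sufficient condition for general optimal control problems.

We assume that $\Omega$ is compact, that the data are continuous, of linear
growth and Lipschitz in the state, and that $\delta$ exceeds the Lipschitz
constant. There are three main results.

The first settles the question for dynamic feedback
(Theorem~\ref{th:dyn}). Nearly optimal laws exist if and only if, for each
initial condition, the set of optimal relaxed controls is \emph{cell-like},
that is, contractible in each of its neighborhoods. A smooth law with $n$
memory variables then suffices, however the memory is initialized.

The second concerns problems with data of class $C^1$ in the state, or with a
cost that is strictly convex in the velocity, or with $n=1$
(Theorem~\ref{th:dini}). Here memory brings no gain, and the criterion becomes
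infinitesimal: the HJB equation must hold with equality for all Dini
super-gradients of $V$.

The third shows that topology cannot be avoided under the hypotheses of
\cite{BLS} alone (Theorem~\ref{th:complex}). Every finite simplicial complex
occurs, up to homotopy, as a set of optimal controls of a stable linear system
with piecewise linear cost. For these problems we also determine when static
feedback succeeds, provided $n\ge6$. We obtain a problem in $\R^{15}$ where
dynamic feedback succeeds and static feedback fails. We also deduce that no
algorithm decides whether a value function is a limit of smooth
super-solutions.

One case remains open. For static feedback and general Lipschitz data, we
prove that the sets of optimal controls leaving a point and arriving at it
must both be cell-like. We prove the converse only in the classes just
described.

Several ingredients have a history. Lemma~\ref{lem:skel} uses the induction
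over skeleta from the theory of approximate selections \cite{GGK}, and the
switching homotopy of Lemma~\ref{lem:switch} is familiar from the study of
solution sets of differential inclusions. Proposition~\ref{prop:super} is the
counterpart of Artstein's theorem \cite{Ar}, with the smoothing used in
converse Lyapunov theory \cite{CLS}. The closest precursor of
Theorem~\ref{th:dini} is \cite{BCJS}, on the regularity of functions that solve
a Hamilton-Jacobi equation in both directions of time. In stabilization, an
advantage of dynamic over static feedback was found in \cite{CP}. The
topological study of monotone Boolean functions, which underlies our examples,
goes back to \cite{KSS}.

\subsubsection*{Outline of the paper}

Section~\ref{sec:regret} contains the assumptions and the notions of feedback.
Section~\ref{sec:dyn} treats dynamic feedback. Section~\ref{sec:super} relates
static feedback to smooth super-solutions and derives necessary conditions.
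The infinitesimal criterion is proved in Section~\ref{sec:dini}, and
Section~\ref{sec:complex} is devoted to simplicial complexes. The Appendix
collects standard facts on relaxed controls and the theorems we quote from
topology.

%------------------------------------------------------------------------------
\section{Regret and feedback laws} \label{sec:regret}

The following assumptions are in force throughout.
\begin{itemize}
\item[\it A1)] $|f(t,x,\omega)-f(t,z,\omega)|+|l(t,x,\omega)-l(t,z,\omega)|
\le K_1|x-z|$ for all $t\ge0$, $x,z\in\R^n$ and $\omega\in\Omega$;
\item[\it A2)] $|f(t,x,\omega)|+|l(t,x,\omega)|\le K_2(1+|x|)$ for all
$t,x,\omega$;
\item[\it A3)] $f$ and $l$ are continuous, and $\Omega$ is nonempty and compact;
\item[\it A4)] $0<K_1<\delta$.
\end{itemize}
These are the hypotheses of \cite{BLS}, without the convexity condition and
the invariant sets. We put $L:=e^{-\delta t}l$ and
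\[
H(t,x,p,\omega):=\ip{p}{f(t,x,\omega)}+L(t,x,\omega),\qquad
\HH(t,x,p):=\min_{\omega\in\Omega}H(t,x,p,\omega).
\]

Let $\PP$ be the space of probability measures on $\Omega$, with the weak
topology, and let $[\omega]$ be the Dirac mass at $\omega$. The functions $f$,
$L$, $H$ extend to $\PP$ by integration. A map into $\PP$ is called
\emph{smooth} if it has the form $\sum_i\rho_i[\omega_i]$, where $(\rho_i)$ is
a finite $C^\infty$ partition of unity.

From now on a \emph{control} is a measurable map $u:[0,\infty)\to\PP$. The set
$\U$ of controls is a compact convex subset of a normed space, $J$ is
continuous on $\U\times Y$, and $V=\min_\U J$ is locally Lipschitz (see the
Appendix). We write $x(\cdot\,;y,u)$ for the trajectory through $y=(s,z)$,
defined on all of $[0,\infty)$. With a constant $C$ depending only on the data,
\begin{equation}\label{eq:growth}
1+|x(t;y,u)|\le C(1+|z|)e^{K_1|t-s|},\qquad |J(u;y)|\le Ce^{-\delta s}(1+|z|).
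\end{equation}
The control that equals $u$ before time $\tau$ and $u'$ afterwards is denoted
by $u\sqcap_\tau u'$. It depends continuously on
$(u,u',\tau)\in\U^2\times[0,\infty]$.

\begin{defin}
The \emph{regret on $[a,b]$} of a process $(x,u)$ is
\[
e(a,b):=\int_a^bL(t,x(t),u(t))\,dt+V(b,x(b))-V(a,x(a)).
\]
For the process through $y=(s,z)$ we put $E(y,u):=e(s,\infty)=J(u;y)-V(y)$ and
$E^-(y,u):=e(0,s)$. We define subsets of $\U$ by
\[
\OO(y):=\{E(y,\cdot)=0\},\quad \OO_a(y):=\{E(y,\cdot)<a\},\quad
\OO^-(y):=\{E^-(y,\cdot)=0\}.
\]
\end{defin}

Thus $\OO(y)$ consists of the optimal controls leaving $y$, and $\OO^-(y)$,
which may be empty, of the optimal controls arriving at $y$. The regret is
additive over adjacent intervals, and it is nonnegative by Bellman's principle.

We shall often use the following consequence of (\ref{eq:growth}). Given a
compact set $Q\subset Y$ and $\eps>0$, there are a time $T$, a closed ball $B$
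and a modulus of continuity $\mu$ such that $Q\subset[0,T-1]\times B$ and every
process through a point of $Q$ satisfies
\begin{equation}\label{eq:trunc}
x([0,T])\subset B,\qquad e(T,\infty)<\eps,\qquad
e(a,b)\le\mu(b-a)\quad(0\le a\le b\le T).
\end{equation}

\begin{defin}
Let $Q\subset Y$ be compact.
\begin{itemize}
\item[a)] A \emph{plan} is a continuous map $\sigma:Q\to\U$. At $y\in Q$ it
generates the control $\sigma(y)$.
\item[b)] A \emph{static feedback} is a continuous map $k:Y\to\PP$. At
$y=(s,z)$ it generates the controls $k(t,x(t))$, $t\ge s$, where $x$ is any
solution of $\dot x=f(t,x,k(t,x))$, $x(s)=z$.
\item[c)] A \emph{dynamic feedback} is a continuous map
$(k,\beta):Y\times\R^q\to\PP\times\R^q$, $q\ge0$, for which
\[
\dot x=f(t,x,k(t,x,\xi)),\qquad \dot\xi=\beta(t,x,\xi)
\]
has unique and global forward solutions. At $y=(s,z)$ it generates the controls
$k(t,x(t),\xi(t))$, $t\ge s$, where $x(s)=z$ and $\xi(s)\in\R^q$ is arbitrary.
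\end{itemize}
Each of these is \emph{$\eps$-optimal on $Q$} if $E(y,u)<\eps$ whenever
$y\in Q$ and $u$ is generated at $y$. The problem has property (P), (S) or (D)
if, for every compact $Q\subset Y$ and every $\eps>0$, there is respectively a
plan, a static feedback or a dynamic feedback that is $\eps$-optimal on $Q$.
\end{defin}

If $\Omega$ is convex, $f$ is affine in $\omega$ and $l$ is convex in $\omega$,
the barycenter of $k$ is an $\Omega$-valued feedback with the same trajectories
and no greater cost.

\begin{lemma}\label{lem:smooth}
If a static feedback is $\eps$-optimal on $Q$, so is some smooth static
feedback that is constant outside a compact set. If a dynamic feedback is
$\eps$-optimal on $Q$, so is some plan. Hence
{\rm(S)} $\Rightarrow$ {\rm(D)} $\Rightarrow$ {\rm(P)}.
\end{lemma}

\begin{proof}
Partitions of unity give smooth feedbacks $k_j$, each constant outside a
compact set, that converge locally uniformly to the given $k$. Suppose each
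$k_j$ generates at some $y_j\in Q$ a control $u_j$ with $E(y_j,u_j)\ge\eps$.
Along a subsequence $(y_j,u_j)\to(y,u)$, and the trajectories converge locally
uniformly. Then $k$ generates $u$ at $y$, and $E(y,u)\ge\eps$, a contradiction.

A smooth static feedback has unique trajectories, so it is a dynamic feedback
with $q=0$. For a dynamic feedback, uniqueness implies that the solution with
$x(s)=z$, $\xi(s)=0$ depends continuously on $(s,z)$. The generated control,
extended to $[0,s)$ by a fixed value, is therefore a plan.
\end{proof}

%------------------------------------------------------------------------------
\section{Dynamic feedback and the sets of optimal controls} \label{sec:dyn}

In this section we characterize property (D). A set $A$ is
\emph{contractible in} $A'\supset A$ if the inclusion $A\to A'$ is homotopic to
a constant map.

\begin{defin}
A nonempty compact subset of $\U$ is \emph{cell-like} if it is contractible in
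each of its neighborhoods in $\U$.
\end{defin}

Since $\U$ is compact, the sets $\OO_a(y)$, $a>0$, form a basis of
neighborhoods of $\OO(y)$. The next two lemmas pass from plans to contractions
and back.

\begin{lemma}\label{lem:switch}
Let $c>0$, and suppose that every compact set carries a $c$-optimal plan. Then
$\OO_a(y)$ is contractible in $\OO_{a+c}(y)$ for all $y\in Y$ and $a>0$.
\end{lemma}

\begin{proof}
Let $y=(s,z)$. Take $T$, $B$ from (\ref{eq:trunc}) for $Q=\{y\}$ and $\eps=c$,
and a $c$-optimal plan $\sigma$ on $[0,T]\times B$. For $u\in\OO_a(y)$ put
\[
G_\tau(u):=u\sqcap_\tau\sigma\big(\tau,x(\tau;y,u)\big),\qquad s\le\tau\le T.
\]
This control has regret less than $a$ on $[s,\tau]$ and less than $c$
afterwards. We contract in three stages. First move linearly from $u$ to
$G_T(u)$. This changes the control only after time $T$, where any control has
regret less than $c$. Then let $\tau$ decrease from $T$ to $s$. Finally move
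linearly from $G_s(u)$ to $\sigma(y)$, which changes nothing on $[s,\infty)$.
\end{proof}

\begin{lemma}\label{lem:skel}
Let $Q\subset Y$ be a cube, $\eta>0$ and $0<a_0<\dots<a_{n+1}$. Suppose that
$\OO_{a_{j-1}+2\eta}(y)$ is contractible in $\OO_{a_j}(y)$ for all $y\in Q$ and
$1\le j\le n+1$. Then $Q$ carries an $(a_{n+1}+\eta)$-optimal plan.
\end{lemma}

\begin{proof}
Triangulate $Q$ so finely that, for every $u$, the function $E(\cdot,u)$
oscillates by less than $\eta$ on each simplex. We define $\sigma$ on the
$j$-skeleton so that $E(y,\sigma(y))<a_j+\eta$ there. At the vertices choose
optimal controls. Given $\sigma$ on the $(j-1)$-skeleton, take a $j$-simplex
and a point $y_0$ in it. The boundary of the simplex is mapped into
$\OO_{a_{j-1}+2\eta}(y_0)$. Hence $\sigma$ extends over the simplex with values
in $\OO_{a_j}(y_0)$, and the required bound follows.
\end{proof}

\begin{theorem}\label{th:dyn}
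Under A1)--A4) the following are equivalent:
\begin{itemize}
\item[a)] the problem has property {\rm(D)};
\item[b)] the problem has property {\rm(P)};
\item[c)] $\OO(y)$ is cell-like for every $y\in Y$.
\end{itemize}
In that case the dynamic feedbacks can be chosen smooth, with $q=n$.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:smooth} and \ref{lem:switch} give
a) $\Rightarrow$ b) $\Rightarrow$ c).

\medskip
\emph{c) $\Rightarrow$ b).} Let $Q$ be a cube and $b>0$. We claim that there is
$a\in(0,b)$ such that $\OO_a(y)$ is contractible in $\OO_b(y)$ for all $y\in Q$.
By compactness it suffices to find $a$ for $y$ near a given point $y_0$. Take a
contraction of $\OO(y_0)$ in $\OO_{b/2}(y_0)$. By Dugundji's theorem (T1 in the
Appendix) it extends to a homotopy $G:\U\times[0,1]\to\U$ from the identity to
a constant. For small $a<b/2$, the map $G$ sends $\OO_{2a}(y_0)\times[0,1]$ into
$\OO_{b/2}(y_0)$. For $y$ near $y_0$ we have $|E(y,\cdot)-E(y_0,\cdot)|<a$, so
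that $\OO_a(y)\subset\OO_{2a}(y_0)$ and $\OO_{b/2}(y_0)\subset\OO_b(y)$. This
proves the claim.

Now put $a_{n+1}=\eps/2$. By descending induction choose $a_{j-1}<a_j/3$ such
that $\OO_{3a_{j-1}}(y)$ is contractible in $\OO_{a_j}(y)$ for all $y\in Q$.
Lemma~\ref{lem:skel}, with $\eta=a_0$, gives an $\eps$-optimal plan.

\medskip
\emph{b) $\Rightarrow$ a).} The memory will be reset to the state during short
time windows and frozen between them. Given $Q$ and $\eps$, take $T$, $B$,
$\mu$ from (\ref{eq:trunc}), and let $F$ bound $|f|$ on
$[0,T]\times B\times\Omega$. Choose an integer $M$ such that $h:=T/M<1/2$ and
$\mu(2h)<\eps$, and put $t_j:=jh$. Let $\sigma$ be an $(\eps/M)$-optimal plan on
$[0,T]\times B$.

Smooth controls are dense in $\U$. Hence each map $\sigma(t_j,\cdot):B\to\U$ can
be approximated uniformly by maps $\xi\mapsto k_j(\cdot,\xi)$ of the form
$k_j(t,\xi)=\sum_i\rho_i(\xi)u_i(t)$, with smooth controls $u_i$ and a finite
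smooth partition of unity $(\rho_i)$ on $\R^n$. By uniform continuity of $E$ we
can fix these maps and $r>0$ so that, for $0\le j<M$,
\begin{equation}\label{eq:sample}
E\big((t_j,z),k_j(\cdot,\xi)\big)<2\eps/M
\qquad\mbox{if } z\in B \mbox{ and } |\xi-z|\le r .
\end{equation}
Choose $\theta\in(0,h)$ with $M\mu(\theta)<\eps$ and $F\theta\le r/2$. A
partition of unity in $t$ gives a smooth map $k(t,\xi)$ that equals $k_j(t,\xi)$
for $t\in[t_j,t_{j+1}-\theta]$. Let $\lambda(t)\ge0$ be smooth, vanish outside
the windows $(t_j-\theta,t_j)$, $1\le j\le M$, and equal a constant $\lambda_0$
on their middle thirds. We take
$\lambda_0>\max\{2F/r,\,6/(\theta r^2)\}$ and define the memory by
\[
\dot\xi=\lambda(t)\,(1+|x-\xi|^2)\,(x-\xi).
\]

The closed loop is locally Lipschitz in $(x,\xi)$, and $d:=|x-\xi|$ satisfies
$\dot d\le|\dot x|-\lambda(d+d^3)$ almost everywhere. So forward solutions are
unique and global. Consider one that starts from $(s,z)\in Q$, with any
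$\xi(s)$, and a window with $t_j-\theta\ge s$. On its middle third we have
$\dot d\le-\lambda_0d^3$ as long as $d\ge r/2$, so $d^{-2}$ grows at rate at
least $2\lambda_0$. By the choice of $\lambda_0$, we have $d\le r/2$ at some
time in the window. Therefore $d(t_j)\le r/2+F\theta\le r$.

If $j<M$, the memory is constant on $[t_j,t_{j+1}-\theta]$, and by
(\ref{eq:sample}) the regret on this interval is less than $2\eps/M$. The
stretch from $s$ to the end of the first complete window has length at most
$2h$ and contributes less than $\eps$. The remaining windows together
contribute less than $\eps$, and so does $[T,\infty)$. The feedback is thus
$5\eps$-optimal on $Q$.
\end{proof}

The same lemmas measure the loss when the criterion fails. Let $\gamma$ be the
infimum of all $c>0$ such that every compact set carries a $c$-optimal plan.
Let $\kappa$ be the infimum of all $c>0$ such that $\OO_a(y)$ is contractible
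in $\OO_{a+c}(y)$ for all $y\in Y$ and $a>0$.

\begin{corol}
We have $\kappa\le\gamma\le(n+1)\kappa$. For each $c\in(0,\kappa)$ there is a
compact set on which no static or dynamic feedback is $c$-optimal.
\end{corol}

\begin{proof}
Lemma~\ref{lem:switch} gives $\kappa\le\gamma$. For $c>\kappa$, apply
Lemma~\ref{lem:skel} with $a_j=\eta+j(c+2\eta)$ and let $\eta\downarrow0$. The
last assertion follows from Lemma~\ref{lem:smooth}.
\end{proof}

\begin{rem}
This section uses \textit{A4)} only through the continuity of $J$, the identity
$e(s,\infty)=J-V$ and (\ref{eq:trunc}). If $l$ is bounded, its results therefore
hold for every $\delta>0$.
\end{rem}

%------------------------------------------------------------------------------
\section{Smooth super-solutions of the HJB equation} \label{sec:super}

In this section we turn to static feedback. Following \cite{BLS}, we call a
smooth function $\Phi$ on $Y$ a \emph{super-solution} if
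$\partial_t\Phi+\HH(t,x,\partial_x\Phi)\le0$ and $\Phi(t,\cdot)\to0$ locally
uniformly as $t\to\infty$.

\begin{prop}\label{prop:super}
Under A1)--A4) the following are equivalent:
\begin{itemize}
\item[a)] the problem has property {\rm(S)};
\item[b)] $V$ is a locally uniform limit of $C^\infty$ super-solutions;
\item[c)] for every compact $Q\subset(0,\infty)\times\R^n$ and every $\eps>0$
there is a $C^1$ function $\Phi$, defined near $Q$, with $|\Phi-V|<\eps$ and
$\partial_t\Phi+\HH(t,x,\partial_x\Phi)<\eps$ on $Q$.
\end{itemize}
\end{prop}

\begin{proof}
\emph{a) $\Rightarrow$ b).} By Lemma~\ref{lem:smooth}, take a smooth feedback
$k$ that is $\eps$-optimal on $Q$ and constant outside a compact set. Let
$J^k(y)$ be its closed-loop cost. For large times this is the cost of a constant
control, and the closed-loop field is locally Lipschitz in $x$. Hence $J^k$ is
locally Lipschitz. With $\mathcal{A}:=\partial_t+\ip{f(t,x,k)}{\partial_x}$ we
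have $\mathcal{A}J^k+L(t,x,k)=0$ almost everywhere.

Let $(\chi_i)_{i\ge1}$ be a locally finite smooth partition of unity on $Y$ with
compact supports. The coefficients of the last equation are continuous. So a
sufficiently fine mollification $J_i$ of $J^k$, taken forward in time, satisfies
on the support of $\chi_i$
\[
\mathcal{A}J_i+L(t,x,k)\le\eps e^{-\delta t},\qquad
(1+|\mathcal{A}\chi_i|)\,|J_i-J^k|\le2^{-i}\eps e^{-\delta t}.
\]
Put $\Phi:=\sum_i\chi_iJ_i+2\eps\delta^{-1}e^{-\delta t}$. Since
$\sum_i\mathcal{A}\chi_i=0$, we get $\mathcal{A}\Phi+L(t,x,k)\le0$. The decay
condition follows from (\ref{eq:growth}). Thus $\Phi$ is a super-solution, and
$|\Phi-V|\le(2+2/\delta)\eps$ on $Q$.

The implication b) $\Rightarrow$ c) is immediate.

\emph{c) $\Rightarrow$ a).} Given a compact set $Q\subset Y$ and $\eps>0$, take
$T$, $B$, $\mu$ from (\ref{eq:trunc}) and $t_0\in(0,1)$ with $\mu(t_0)<\eps$.
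Apply c) on $[t_0,T]\times B$ with tolerance $\eps/T$. Near each point of this
set, some fixed $\omega$ gives
$\partial_t\Phi+H(t,x,\partial_x\Phi,\omega)<\eps/T$. A partition of unity yields
a smooth feedback satisfying the same inequality on $[t_0,T]\times B$.
Integrating along a closed-loop trajectory from $(s,z)\in Q$, we find
$e(\max\{s,t_0\},T)<3\eps$. The feedback is therefore $5\eps$-optimal on $Q$.
\end{proof}

A smooth static feedback can be run backward in time. This gives a second
necessary condition.

\begin{prop}\label{prop:back}
If {\rm(S)} holds, then $\OO(y)$ and $\OO^-(y)$ are cell-like for every $y\in Y$.
\end{prop}

\begin{proof}
For $\OO(y)$, use Lemma~\ref{lem:smooth} and Theorem~\ref{th:dyn}. Let $y=(s,z)$,
let $B$ be a closed ball containing all points $x(0;y,u)$, and let $k$ be smooth
and $\eps$-optimal on $\{0\}\times B$. For $u\in\U$ and $0\le\tau\le s$, solve
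the closed-loop equation backward from $(\tau,x(\tau;y,u))$. Let $G_\tau(u)$ be
the resulting control on $[0,\tau)$, followed by $u$. This is continuous in
$(\tau,u)$, and the corresponding process through $y$ has regret less than $\eps$
on $[0,\tau]$.

In particular $E^-(y,G_s(u))<\eps$. As $\eps$ is arbitrary and $\U$ is compact,
$\OO^-(y)$ is nonempty. For $u\in\OO^-(y)$ we have $E^-(y,G_\tau(u))<\eps$ for
all $\tau$. Moreover $G_0(u)=u$, and $G_s(u)$ does not depend on $u$ on $[0,s)$.
A linear homotopy on $[s,\infty)$ completes a contraction of $\OO^-(y)$ in
$\{E^-(y,\cdot)<\eps\}$.
\end{proof}

The mere existence of arriving optimal controls has an infinitesimal form. The
Dini super-gradient $\partial^DV(t,x)$ consists of the pairs $(\alpha,p)$ with
\[
V(t',x')\le V(t,x)+\alpha(t'-t)+\ip{p}{x'-x}+o(|t'-t|+|x'-x|).
\]
Since constant controls have nonnegative regret, such pairs satisfy
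$\alpha+\HH(t,x,p)\ge0$. This is the sub-solution property in \cite{BLS}. We
consider the stronger condition
\begin{equation}\label{eq:dini}
\alpha+\HH(t,x,p)=0\qquad\mbox{for all } t>0,\ x\in\R^n,\
(\alpha,p)\in\partial^DV(t,x).
\end{equation}

\begin{prop}\label{prop:dini}
Condition (\ref{eq:dini}) holds if and only if $\OO^-(y)\ne\emptyset$ for all
$y\in Y$. It is a consequence of {\rm(P)}.
\end{prop}

\begin{proof}
Let $y=(s,z)$ with $s>0$, $u\in\OO^-(y)$ and $(\alpha,p)\in\partial^DV(y)$. Along
the process through $y$,
\[
\int_{s-h}^sL\,dt=V(s-h,x(s-h))-V(y)
\le-\alpha h-\int_{s-h}^s\ip{p}{f}\,dt+o(h).
\]
Hence $\alpha+\HH(y,p)\le0$, and (\ref{eq:dini}) follows.

For the converse we use \cite[Theorem~4.6.1]{CLSW}. Let $\varphi$ be
continuous, and let $\mathcal{F}$ be an upper semicontinuous multifunction of
linear growth with nonempty compact convex values. Suppose that
$\min_{v\in\mathcal{F}}\ip{\zeta}{v}\le0$ for all proximal sub-gradients $\zeta$
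of $\varphi$ on an open set. Then from each point of that set there is a
trajectory along which $\varphi$ does not exceed its initial value, as long as
it stays in the set. We extend the data and $V$ evenly in $t$, and apply this on
$\{t>0\}$ to
\[
\varphi(t,x,c)=c-V(t,x),\qquad
\mathcal{F}(t,x,c)=\{(-1,-f(t,x,\nu),L(t,x,\nu)):\nu\in\PP\}.
\]
The hypothesis follows from (\ref{eq:dini}). By Filippov's selection lemma we
obtain a process through $y$ with $e(t,s)\le0$ for $0<t<s$. Its control belongs
to $\OO^-(y)$.

Finally assume (P) and fix $y=(s,z)$. By (\ref{eq:growth}) there is a closed ball
$B$ about $z$ such that no trajectory starting on $\partial B$ at time $0$ meets
$z$ during $[0,s]$. Let $\sigma$ be an $\eps$-optimal plan on $\{0\}\times B$. The
maps
\[
z'\longmapsto x\big(\tau;(0,z'),\sigma(0,z')\big),\qquad 0\le\tau\le s,
\]
form a homotopy that starts at the identity and avoids $z$ on $\partial B$. By
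Brouwer's degree, the last map takes the value $z$. Hence
$\min_\U E^-(y,\cdot)<\eps$ for every $\eps>0$.
\end{proof}

%------------------------------------------------------------------------------
\section{A criterion in terms of Dini super-gradients} \label{sec:dini}

We have shown that (S) $\Rightarrow$ (D) $\Rightarrow$ (\ref{eq:dini}). In this
section we reverse these implications for three classes of problems. The least
cost of a velocity $v$ in the convex set $f(t,x,\PP)$ is
\[
\Lambda(t,x,v):=\min\{L(t,x,\nu):\ \nu\in\PP,\ f(t,x,\nu)=v\}.
\]
It is convex and lower semicontinuous in $v$. It is strictly convex if $\Omega$
is convex, $f$ is affine in $\omega$ and $l$ is strictly convex in $\omega$.

\begin{theorem}\label{th:dini}
Assume A1)--A4) and one of the following:
\begin{itemize}
\item[(i)] $\partial_xf$ and $\partial_xl$ exist and are continuous in
$(t,x,\omega)$;
\item[(ii)] $\Lambda(t,x,\cdot)$ is strictly convex for every $(t,x)$;
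\item[(iii)] $n=1$.
\end{itemize}
Then (\ref{eq:dini}) is equivalent to each of the conditions in
Theorem~\ref{th:dyn} and Proposition~\ref{prop:super}.
\end{theorem}

\begin{proof}
Assume (\ref{eq:dini}). It suffices to verify Proposition~\ref{prop:super}~c)
for the mollifications $V_\eta=V*\rho_\eta$, where $\rho\ge0$ is a standard
kernel on $\R^{1+n}$. If this fails, there are $\eps>0$, $\eta_j\downarrow0$ and
$y_j\to y_0\in(0,\infty)\times\R^n$ with
\begin{equation}\label{eq:defect}
\partial_tV_{\eta_j}(y_j)+\HH\big(y_j,\partial_xV_{\eta_j}(y_j)\big)\ge\eps .
\end{equation}

\emph{Step 1: blow-up.} Along a subsequence, the functions
$w_j(y):=\eta_j^{-1}\big(V(y_j+\eta_jy)-V(y_j)\big)$ converge locally uniformly to
a Lipschitz function $w$ on $\R^{1+n}$. Write $\Lambda:=\Lambda(y_0,\cdot)$.
Constant controls have nonnegative regret, so
\begin{equation}\label{eq:sub}
w(y)\le\tau\Lambda(v)+w\big(y+\tau(1,v)\big)\qquad
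\mbox{for } \tau\ge0,\ v\in f(y_0,\PP).
\end{equation}
Every point $y$ has a \emph{forward velocity} $v^+$ and a \emph{backward
velocity} $v^-$, by which we mean that
\begin{equation}\label{eq:ray}
w\big(y\pm\tau(1,v^\pm)\big)=w(y)\mp\tau\Lambda(v^\pm)\qquad
\mbox{for all }\tau\ge0.
\end{equation}
Indeed, fix $\tau>0$ and average $(f,L)$ over a time $\eta_j\tau$ along an optimal
process leaving $y_j+\eta_jy$. A limit $(v,c)$ of these averages lies in the
compact convex set $(f,L)(y_0,\PP)$, and $w(y)=\tau c+w(y+\tau(1,v))$. By
(\ref{eq:sub}) we have $c=\Lambda(v)$, and the equality persists for all smaller
$\tau$. Letting $\tau\to\infty$ and using compactness again gives $v^+$. For $v^-$
we use arriving optimal processes, which exist by Proposition~\ref{prop:dini}.

Let $v^+$ be a forward velocity at one point and $v^-$ a backward velocity at
any point $y'$. Apply (\ref{eq:sub}) to the segment from $y'-\tau(1,v^-)$ to
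$y'+\tau(1,v^+)$. By (\ref{eq:ray}) and the Lipschitz continuity of $w$,
\[
\tau\Lambda(v^-)+\tau\Lambda(v^+)\le
2\tau\Lambda\big(\tfrac12(v^-+v^+)\big)+O(1)\qquad(\tau\to\infty).
\]
Consequently
\begin{equation}\label{eq:affine}
\Lambda\mbox{ is affine on the segment }[v^-,v^+].
\end{equation}

\emph{Step 2: a common velocity.} At a point $y$ where $w$ is differentiable, let
\[
I(y):=\{v:\ \partial_tw(y)+\ip{\partial_xw(y)}{v}+\Lambda(v)=0\}.
\]
By (\ref{eq:sub}) and (\ref{eq:ray}), this is the compact convex set of minimizers
of $\ip{\partial_xw(y)}{\cdot}+\Lambda$, and it contains the forward and backward
velocities at $y$. We claim that all the sets $I(y)$ have a common point $\bar v$.

In case (ii), (\ref{eq:affine}) shows that all forward and backward velocities
coincide, which proves the claim.

In case (i), split $J(u;s,\cdot)$ at a large time $T$. The part before $T$ is of
class $C^1$, with gradients that are locally equicontinuous, uniformly in $u$ and
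$s$. The part after $T$ has Lipschitz constant $O(e^{(K_1-\delta)T})$. Taking $u$
optimal at $(s,z)$, we obtain
\[
V(s,z+h)+V(s,z-h)-2V(s,z)\le o(|h|),
\]
locally uniformly in $(s,z)$. Hence $w$ is concave in $x$. If $p=\partial_xw(y)$
at a point of differentiability, concavity and Lipschitz continuity give
$w(0,x)\le\ip{p}{x}+O(1)$. Let $\bar v$ be a backward velocity at the origin. Then
for every $v$
\[
\tau\Lambda(\bar v)=w(-\tau,-\tau\bar v)
\le\tau\Lambda(v)+w\big(0,\tau(v-\bar v)\big)
\le\tau\Lambda(v)+\tau\ip{p}{v-\bar v}+O(1).
\]
Letting $\tau\to\infty$ shows that $\bar v\in I(y)$.

In case (iii) the sets $I(y)$ are compact intervals, so it suffices to show that
any two of them meet. Suppose that $a:=\max I(y')<b:=\min I(y'')$. By
(\ref{eq:affine}), $\Lambda$ is affine on an interval that contains $[a,b]$ and
the forward and backward velocities at $y'$ and $y''$. Subtracting a linear
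function from $w$ and adjusting $\Lambda$, we may assume that $\Lambda=0$ there.
Since $a\in I(y')$ and $b\notin I(y')$, we have $\partial_xw(y')>0$, and both
velocities at $y'$ equal $a$. Likewise both velocities at $y''$ equal $b$.

Thus $w$ is constant on the line through $y'$ with velocity $a$ and on the line
through $y''$ with velocity $b$. Normalize so that they cross at the origin, with
value $0$, and write $y'=(t',at')$. By (\ref{eq:sub}), $w$ is nondecreasing along
each line $x=at+c$, and it vanishes on that line at time $c/(b-a)$. If $t'\ge0$,
this gives $w(t',at'+c)\ge0$ for all $c<0$. If $t'\le0$, it gives
$w(t',at'+c)\le0$ for all $c>0$. Either conclusion contradicts
$\partial_xw(y')>0$.

\emph{Step 3: conclusion.} By Step 2 the linear equation
$\partial_tw+\ip{\partial_xw}{\bar v}+\Lambda(\bar v)=0$ holds almost everywhere.
It passes to $w*\rho$, so
$\partial_t(w*\rho)+\HH(y_0,\partial_x(w*\rho))\le0$. But
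$\nabla V_{\eta_j}(y_j)=\nabla(w_j*\rho)(0)$ converges to $\nabla(w*\rho)(0)$. This
contradicts (\ref{eq:defect}).
\end{proof}

%------------------------------------------------------------------------------
\section{Control problems generated by simplicial complexes} \label{sec:complex}

In this section we show that (S), (D) and (\ref{eq:dini}) are distinct in
general. Let $\Delta$ be a simplicial complex on $\{1,\dots,N\}$, that is, a
family of subsets that is closed under taking subsets. We require that $\Delta$
contain at least one singleton (a \emph{vertex}) and that it not contain
$\{1,\dots,N\}$. Let $\Sigma\subset\R^N$ be the convex hull of the unit vectors
$e_1,\dots,e_N$, and let $|\Delta|$ be the set of points of $\Sigma$ whose support
belongs to $\Delta$. The \emph{Alexander dual} $\Delta^*$ consists of the sets
whose complement is not in $\Delta$. Note that $\Delta^{**}=\Delta$.

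Put $\one:=(1,\dots,1)$ and
\[
g(x):=\max_{A\notin\Delta}\ \min_{i\in A}\,x_i,\qquad x\in\R^N .
\]
This function is $1$-Lipschitz, positively homogeneous and nondecreasing in each
variable, and $g(x+c\one)=g(x)+c$. Moreover
\begin{equation}\label{eq:level}
g(x)\le c\iff\{i:x_i>c\}\in\Delta,\qquad
g(x)\ge c\iff\{i:x_i<c\}\in\Delta^*.
\end{equation}

\begin{defin}
The problem $P_\Delta$ has the state space $Z:=\one^\perp$, of dimension $n=N-1$,
and the data
\[
\Omega=\Sigma,\qquad f(x,\omega)=\omega-\tfrac1N\one-x,\qquad
l(x)=g(x)+\tfrac1N,\qquad \delta=3 .
\]
\end{defin}

Assumptions \textit{A1)--A4)} hold with $K_1=2$. The extended velocity sets are
convex and large balls are invariant, so all hypotheses of \cite{BLS} hold too.

\begin{lemma}\label{lem:types}
For $P_\Delta$ we have $V(t,x)=\frac14e^{-3t}(g(x)+\frac1N)$. Furthermore:
\begin{itemize}
\item[a)] each $\OO(s,z)$ is contractible or homotopy equivalent to $|\Delta|$, and
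$\OO(s,0)$ is homotopy equivalent to $|\Delta|$;
\item[b)] for $s>0$, the set $\OO^-(s,0)$ is homotopy equivalent to $|\Delta^*|$;
\item[c)] if $\Delta^*$ has a vertex, every $\OO^-(s,z)$ is nonempty.
\end{itemize}
\end{lemma}

\begin{proof}
Along a process put $X(t):=e^t(x(t)+\frac1N\one)$, and let $\bar u(t)\in\Sigma$ be
the barycenter of $u(t)$. Then $\dot X=e^t\bar u$ and $L=e^{-4t}g(X)$. All
coordinates of $X$, and hence $g(X)$, are nondecreasing. Fix $(s,z)$ and put
\[
c:=g(X(s)),\qquad A(t):=\{i:X_i(t)>c\}.
\]
The sets $A(t)$ increase with $t$. By (\ref{eq:level}), $g(X)$ remains equal to $c$
exactly as long as $A(t)\in\Delta$. The constant control $[e_i]$ achieves this
forever, if we take $i\in A(s)$ when $A(s)\ne\emptyset$ and a vertex $i$ of $\Delta$
otherwise. This gives the formula for $V$. It follows that
$e(a,b)=\frac14\int_a^be^{-4t}\,dg(X(t))$. Thus a process has zero regret on an
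interval if and only if $g(X)$ is constant there.

The values of a control outside the relevant time interval form a convex factor of
$\OO$ or $\OO^-$, and we disregard them.

a) If $i\in A(s)$, the homotopy $u\sqcap_\tau[e_i]$, $\tau\in[s,\infty]$, contracts
$\OO(s,z)$ within itself. Now let $A(s)=\emptyset$, as happens for $z=0$. Then
$\iota(\omega):=[\omega]$ maps $|\Delta|$ into $\OO(s,z)$. Fix $T>s$ with $e^T>Nc$.
The coordinates of $X(T)$ add up to $e^T$, so the positive part of $X(T)-c\one$ is
nonzero. Normalizing it to lie in $\Sigma$ gives a continuous map
$\pi:\OO(s,z)\to|\Delta|$.

The support of $\pi(\iota(\omega))$ lies in that of $\omega$, so $\pi\circ\iota$ is
linearly homotopic to the identity. Under the control $u\sqcap_\tau[\pi(u)]$, only
coordinates in the set $A(\max\{\tau,T\})$ belonging to $u$ ever exceed $c$. These
controls are therefore optimal, and for $\tau\in[s,\infty]$ they join $\iota\circ\pi$
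to the identity.

b) For $z=0$ we have $X(0)=c\one-(e^s-1)\pi^-(u)$, where
\[
\pi^-(u):=(e^s-1)^{-1}\int_0^se^t\bar u(t)\,dt\in\Sigma .
\]
By (\ref{eq:level}), $u\in\OO^-(s,0)$ if and only if $\pi^-(u)\in|\Delta^*|$. The
linear homotopy from $u$ to $[\pi^-(u)]$ preserves $\pi^-$. It is a deformation
retraction onto a copy of $|\Delta^*|$.

c) Use the control $[e_i]$, where $X_i(s)<c$ if there is such an index, and $i$ is a
vertex of $\Delta^*$ otherwise. Then (\ref{eq:level}) gives $g(X(0))=c$.
\end{proof}

\begin{theorem}\label{th:complex}
For the problem $P_\Delta$:
\begin{itemize}
\item[a)] (\ref{eq:dini}) holds if and only if $|\Delta^*|\ne\emptyset$;
\item[b)] {\rm(D)} holds if and only if $|\Delta|$ is contractible;
\item[c)] if {\rm(S)} holds, then $|\Delta|$ and $|\Delta^*|$ are contractible; for
$n\ge6$ the converse is true.
\end{itemize}
\end{theorem}

\begin{proof}
A compact subset of $\U$ that is homotopy equivalent to a finite polyhedron is
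cell-like if and only if the polyhedron is contractible. Indeed, the homotopy
equivalence extends to a neighborhood by T1, so it is null-homotopic when the set is
cell-like. The other direction is clear. Assertions a), b) and the first half of c)
now follow from Lemma~\ref{lem:types}, combined respectively with
Proposition~\ref{prop:dini}, Theorem~\ref{th:dyn} and Proposition~\ref{prop:back}.

Assume that $n\ge6$ and that both complexes are contractible. Gradients of functions
on $Z$ are regarded as vectors in $Z\subset\R^N$, with coordinates $\nabla_i$. For
$\Phi=\frac14e^{-3t}(\phi(x)+\frac1N)$ we compute
\begin{equation}\label{eq:resid}
4e^{3t}\big(\partial_t\Phi+\HH(t,x,\partial_x\Phi)\big)
=3(g-\phi)+\big(g-\ip{x}{\nabla\phi}\big)
+\Big(\frac1N+\min_i\nabla_i\phi\Big).
\end{equation}
We shall construct $\phi$ close to $g$ for which the right side has a small upper
bound. Fix $0<\eps<1/(4N)$.

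\emph{Step 1: smoothing away from the origin.} With a standard kernel $\rho\ge0$
supported in the unit ball of $Z$, let
\[
\phi_0(x):=\int_Zg(x+\eps|x|h)\,\rho(h)\,dh .
\]
This function is Lipschitz, positively homogeneous and smooth on $Z\setminus\{0\}$,
and $|\phi_0-g|\le\eps|x|$. Let $|x|=1$. Since $|x-g(x)\one|\ge1$, some index $i$
satisfies $|x_i-g(x)|\ge N^{-1/2}>2\eps$. Near almost every point of the $\eps$-ball
about $x$, the function $g$ therefore equals a coordinate other than the $i$-th, and
$\nabla_ig=-1/N$ there. Differentiating under the integral sign gives
\begin{equation}\label{eq:slope}
\min_i\nabla_i\phi_0\le-\frac1N+\eps\qquad\mbox{on } Z\setminus\{0\}.
\end{equation}
Let $\psi$ be the restriction of $\phi_0$ to the unit sphere $\mathbb{S}$ of $Z$. On
$\mathbb{S}$ we have
$\psi^2+|\nabla_{\mathbb{S}}\psi|^2=|\nabla\phi_0|^2>9\eps^2$. Hence $\psi$ has no
critical value in $[-\eps,\eps]$.

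\emph{Step 2: the sets $\{\psi\le-\eps\}$ and $\{\psi\ge\eps\}$ are contractible.}
Consider the cone $\mathcal{C}:=\{x\in Z\setminus\{0\}:g(x)\le0\}$. By
(\ref{eq:level}), the normalized positive part $\omega(x)$ of $x\in\mathcal{C}$ lies in
$|\Delta|$, and $\omega\mapsto\omega-\frac1N\one$ maps $|\Delta|$ into $\mathcal{C}$.
The segment from $x$ to $\omega(x)-\frac1N\one$ stays in $\mathcal{C}$, because the
nonpositive coordinates of $x$ are negative on the rest of it. So the identity of
$\mathcal{C}$ factors through $|\Delta|$ up to homotopy. Hence $\mathcal{C}$ and
$\mathcal{C}\cap\mathbb{S}$ are contractible. Now
\[
\{\psi\le-\eps\}\ \subset\ \mathcal{C}\cap\mathbb{S}\ \subset\ \{\psi\le\eps\},
\]
and by Step 1 the composite inclusion is a homotopy equivalence. Therefore
$\{\psi\le-\eps\}$ is contractible. The same argument, with negative parts and
$\Delta^*$, applies to $\{\psi\ge\eps\}$.

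\emph{Step 3: removing the singular point.} The set
\[
W:=\{x\in Z:\ |x|\le1,\ |\phi_0(x)|\le\eps\}
\]
is a compact star-shaped manifold with corners, of dimension $n\ge6$, with the origin
in its interior. Its faces $M_\pm:=W\cap\{\phi_0=\pm\eps\}$ are diffeomorphic, by radial
projection, to the two sets of Step 2. Its side $W\cap\mathbb{S}$ is a product
$\partial M_-\times[-\eps,\eps]$ with second coordinate $\psi$. By Smale's
$h$-cobordism theorem (T2), this product structure extends to $W$. Its second
coordinate is a smooth function $\chi:W\to[-\eps,\eps]$ without critical points, and
$\chi=\phi_0$ on $\partial W$.

Replace $\phi_0$ by $\chi$ on $W$. The result is a Lipschitz function on $Z$. At a point
of $\partial W$, no convex combination of $\nabla\chi$ and $\nabla\phi_0$ vanishes. On
$M_\pm$ they are positive multiples of each other, and on the side they have the same
nonzero tangential part. Thus near every point of $Z$ the new function has a positive
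derivative, almost everywhere, in some fixed direction. A sufficiently fine
mollification $\phi_1$ of it therefore has no critical point in $\{|x|\le2\}$.

Since $\nabla\phi_0$ is uniformly continuous on $\{|x|\ge1\}$, by (\ref{eq:slope}) we
may also assume that $\min_i\nabla_i\phi_1\le-\frac1N+2\eps<0$ for $|x|\ge2$. The
function $\phi_1-\phi_0$ is bounded. So is $\ip{x}{\nabla\phi_1}-\phi_0$, by Euler's
identity for $\phi_0$.

\emph{Step 4: steepening and rescaling.} A nonzero vector of $Z$ has a negative
coordinate. Hence $\min_i\nabla_i\phi_1$ has a negative upper bound on $\{|x|\le2\}$.
Choose a smooth $\vartheta:\R\to\R$ with $\vartheta'\ge1$, with $\vartheta'=1$ outside a
compact interval, and with $\vartheta'$ sufficiently large on $\phi_1(\{|x|\le2\})$.
Then $\phi_2:=\vartheta\circ\phi_1$ satisfies
\[
\min_i\nabla_i\phi_2\le-\frac1N+2\eps\qquad\mbox{on all of } Z,
\]
while $\phi_2-\phi_0$ and $\ip{x}{\nabla\phi_2}-\phi_0$ are still bounded. The rescaled
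function $\phi(x):=r\phi_2(x/r)$ obeys the same gradient inequality. For small $r>0$,
both $\phi$ and $\ip{x}{\nabla\phi}$ differ from $g$ by at most $\eps(1+|x|)$. The right
side of (\ref{eq:resid}) is then at most $6\eps(1+|x|)$. Since $\eps$ is arbitrary,
Proposition~\ref{prop:super} yields (S).
\end{proof}

\begin{corol}\label{cor:examples}
Among the problems $P_\Delta$ there is
\begin{itemize}
\item[a)] one with $n=2$ that satisfies (\ref{eq:dini}) but not {\rm(D)};
\item[b)] one with $n=15$ that has property {\rm(D)} but not {\rm(S)};
\item[c)] one with $n=15$ for which {\rm(D)} fails, although every $\OO(y)$ has the
integral homology of a point.
\end{itemize}
Moreover, no algorithm decides from $N$ and $\Delta$ whether $P_\Delta$ has property
{\rm(D)}. The same is true of {\rm(S)}, and hence of the property that $V$ is a locally
uniform limit of smooth super-solutions.
\end{corol}

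\begin{proof}
For a), let $N=3$ and let $|\Delta|$ consist of three points. Then $\Delta^*=\Delta$, and
$g$ is the median of the three coordinates.

The other assertions rest on one observation. Let $\Gamma$ be a complex on
$\{1,\dots,N\}$ with the integral homology of a point, and let $N\ge\dim\Gamma+5$. Then
$\Gamma^*$ contains all sets with at most three elements, so $|\Gamma^*|$ is simply
connected. By Alexander duality (T3) it has the homology of a point. The theorems of
Hurewicz and Whitehead show that $|\Gamma^*|$ is contractible.

Take the $16$-vertex triangulation of the Poincar\'e homology sphere \cite{BL} and remove
one open $3$-simplex. The remaining complex $\Gamma$ has the homology of a point and is
not simply connected. With $N=16$, the choice $\Delta=\Gamma^*$ gives b), and
$\Delta=\Gamma$ gives c).

Finally, regard an arbitrary nonempty finite complex $\Delta$ as a complex on
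$\{1,\dots,N\}$ with $N\ge\max\{7,\dim\Delta+5\}$. By the observation and
Theorem~\ref{th:complex}, each of (S) and (D) is equivalent to the contractibility of
$|\Delta|$. This is undecidable by T4.
\end{proof}

%------------------------------------------------------------------------------
%------------------------------------------------------------------------------
\section{Appendix}

\subsubsection*{Relaxed controls}

The set $\U$ carries the weak$^*$ topology of the dual of $L^1([0,\infty);C(\Omega))$.
It is compact and convex, and the piecewise constant ordinary controls are dense in it.
See \cite[Chapter~IV]{Wa}, noting that convergence in $\U$ is convergence on every
bounded interval. Smoothing the jumps shows that smooth controls are dense as well. If
$(\varphi_i)$ is dense in the unit ball of $L^1([0,\infty);C(\Omega))$, the norm
$\sum_i2^{-i}|\ip{u}{\varphi_i}|$ induces the topology of $\U$. On bounded intervals,
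trajectories and costs depend continuously on $(y,u)$, by Gronwall's lemma.

Assumptions \textit{A1)} and \textit{A2)} give $|f|+|l|\le K_2+K_1|x|$. Together with
Gronwall's lemma and \textit{A4)}, this yields (\ref{eq:growth}). The tails of the cost
integral are therefore small, uniformly for $u\in\U$ and $y$ in a compact set. Hence $J$
is continuous, and its minimum over $\U$ equals its infimum over ordinary controls.
Gronwall's lemma also gives
\[
|J(u;s,z)-J(u;s,z')|\le\frac{K_1}{\delta-K_1}\,e^{-\delta s}\,|z-z'| .
\]
Since $J(u;s,z)=\int_s^{s'}L\,dt+J(u;s',x(s'))$, the functions $J(u;\cdot)$ are locally
Lipschitz on $Y$, uniformly in $u$. The same is then true of $V$.

\subsubsection*{Results quoted from topology}

\begin{itemize}
\item[T1.] A continuous map from a closed subset of a metric space into a convex subset
of a normed space extends continuously to the whole space, with values in that convex
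set \cite{Du}. A finite polyhedron is a neighborhood retract in Euclidean space, so a
continuous map from a closed subset into a finite polyhedron extends to a neighborhood.

\item[T2.] Let $W$ be a compact smooth manifold with corners, of dimension at least $6$.
Suppose its boundary consists of two disjoint faces $M_-$, $M_+$ and a side
$\partial M_-\times[a,b]$ joining their boundaries. If $W$ is simply connected and both
inclusions $M_\pm\subset W$ are homotopy equivalences, then the product structure of the
side extends to a diffeomorphism $M_-\times[a,b]\to W$ \cite[\S3]{Sm}.

\item[T3.] For a simplicial complex $\Delta$ on $\{1,\dots,N\}$, reduced integral homology
and cohomology satisfy $\widetilde H_i(\Delta^*)\cong\widetilde H^{N-i-3}(\Delta)$ for all
$i$ \cite{BT}.

\item[T4.] No algorithm decides whether a finite simplicial complex is contractible. This
follows from S.P.~Novikov's work on the recognition of spheres; see the appendix of
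\cite{Ta}.
\end{itemize}

\end{document}
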